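\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[Individual treatment effects without an instrument]{Individual treatment effects without an instrument when the error density is the least smooth primitive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feng, Vuong and Xu (2016) estimate individual treatment effects in a triangular model using a binary instrument whose compliers have full support. This paper shows how far that requirement can be weakened when the structure is smooth. We assume bounded outcomes, a continuous positive error density and overlap. The selection probability and the positive derivative of the counterfactual mapping have H\"older smoothness $\beta\ge1$. An individual's effect is then identified if and only if her error is an endpoint of its support, lies in the complier support, or is a point near which the error density fails to have smoothness $\beta$. Hence, for any non-integer $\alpha<\beta$, all effects are identified without an instrument for an open and dense set of $\alpha$-smooth error densities. We also find the price of having no instrument. Suppose that the density of untreated outcomes has non-integer smoothness exactly $\alpha>1$ on every interval, that $\beta\ge\alpha+1/2$, and that the mapping has smoothness $s\ge\beta+1$. Then the minimax rate in the sup norm is $(\ln n/n)^\rho$, where $1/\rho=1/s+2\beta/(1+\beta-\alpha)$. The exponent is below $1/2$ and tends to $1/2$ as $\beta$ grows.

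\medskip\noindent
\textbf{Keywords:} Triangular models, counterfactual mapping, identification without instruments, cohomological equation, minimax lower bound
\end{abstract}

\maketitle

\section{Introduction}

Nonseparable triangular models let the effect of a treatment vary with an unobserved error. See e.g. Chesher (2003). When the treatment is binary and the outcome is increasing in a scalar error, one potential outcome is an increasing function of the other. Vuong and Xu (2017) identify this \emph{counterfactual mapping} from a binary instrument. Feng, Vuong and Xu (2016, hereafter FVX) estimate it uniformly at the $\sqrt n$-rate, and so recover the individual treatment effect (ITE) of everyone in the sample. Ma, Marmer and Yu (2023) sharpen FVX's rate for the density of the ITE, and Ma, Marmer and Yu (2025) develop inference on its distribution function. All these results require a relevant instrument whose compliers have the same support as the population.

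In this paper, we determine how much of that requirement is needed when the selection probability and the structural function are smooth. We take outcomes to be bounded and the error density to be continuous and positive, and we assume overlap. Selection multiplies the error density by a smooth function, and treatment deforms the outcome axis smoothly. Neither operation creates or removes an irregularity of the density, so each irregularity appears among both the treated and the untreated. We show that the irregularities can be matched in only one way, even when they are dense. The ITEs are therefore identified on the union of the complier support, the singular set of the error density and the two endpoints. They are identified nowhere else. If the singular set is everything, the instrument can be discarded. This happens for an open and dense set of densities in any non-integer H\"older class rougher than the structure, and also for some log-concave densities.

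Our second result measures what is lost with the instrument. Let the density of untreated outcomes have non-integer smoothness exactly $\alpha>1$ on every interval. Let the selection probability have smoothness $\beta\ge\alpha+1/2$, and the mapping smoothness $s\ge\beta+1$. We construct an estimator that uses outcomes and treatments only and converges uniformly at the rate $(\ln n/n)^\rho$, where
\begin{equation}\label{rho}
\frac1\rho=\frac1s+\frac{2\beta}{1+\beta-\alpha}.
\end{equation}
No estimator does better, even if the distribution of untreated outcomes is known. These results replace an exclusion restriction by an assumption on relative smoothness. They give no identification without an instrument when the error density is as smooth as the structure.

Endogeneity without exclusion restrictions has been handled through heteroscedasticity (Klein and Vella, 2010; Lewbel, 2012) and through a parametric copula (Park and Gupta, 2012). Here neither the outcome equation nor the copula is parametric. Aligning two curves by their common features is the idea of landmark registration (Kneip and Gasser, 1992). Castillo and Cator (2011) and Compton and Valiant (2025) show that irregularities of an unknown signal or density speed up the estimation of a location parameter. Athey et al. (2023) estimate a parametric counterfactual mapping in randomized experiments, with a score built from the derivative of the outcome density. Our moment functions are band-pass versions of such a score. These papers have no selection on unobservables.

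Our identification argument iterates a map towards a fixed point, as Torgovitsky (2015) and D'Haultf\oe uille and F\'evrier (2015) do for a continuous treatment with an instrument. Its tools come from dynamical systems: the distortion estimate of Denjoy (1932), and the telescoping sums used to prove regularity for cohomological equations (de la Llave, Marco and Moriy\'on, 1986). Our condition of exact smoothness is a local form of the self-similarity condition of Gin\'e and Nickl (2010), who also show that their condition is generic.

Section 2 presents the model, the identified set and the estimator. Section 3 gives the convergence rate and the matching lower bound. The Appendix contains the proofs.

\section{Model, Identification and Estimation}

\subsection{The triangular model}
As in FVX, let
\begin{equation}\label{model}
Y=h(D,\epsilon),\qquad D=\mathbf 1\{\nu\le m(Z)\},
\end{equation}
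where $h$ is strictly increasing in $\epsilon$, the binary variable $Z$ is independent of $(\epsilon,\nu)$, and $m(0)\le m(1)$. We allow $m(0)=m(1)$, in which case we say that there is \emph{no instrument}. Discrete covariates are handled by conditioning and are omitted.

The two potential outcomes are supported on compact intervals. Under Assumption 1 below these are the supports of $Y$ given $D=0$ and $D=1$, and like FVX we treat them as known. We map each interval onto $[0,1]$ by an affine change of units, and we normalize $h(0,\epsilon)=\epsilon$. Then $\phi=h(1,\cdot)$ is the counterfactual mapping. Up to the known changes of units, the ITE is
\[
\Delta=D\{Y-\phi^{-1}(Y)\}+(1-D)\{\phi(Y)-Y\}.
\]
Let $f$ be the density of $\epsilon$, and let $\pi_z(y)=\Pr(D=1\mid\epsilon=y,Z=z)$. A structure consists of $f$, $\phi$, the functions $\pi_0\le\pi_1$ and the distribution of $Z$.\footnote{Every such collection arises from \eqref{model}. Given $\epsilon$, draw $\nu$ uniformly from $(0,1]$, $(1,2]$ or $(2,3]$ with probabilities $\pi_0$, $\pi_1-\pi_0$ and $1-\pi_1$, and set $m(z)=1+z$.} The selection probability is $\pi(y)=\Pr(D=1\mid\epsilon=y)$.

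For $\beta>0$, let $k$ be the largest integer strictly below $\beta$. We write $C^\beta$ for the functions whose $k$-th derivative is H\"older continuous of order $\beta-k$, with the usual norm $\|\cdot\|_{C^\beta}$. The sup norm is $\|\cdot\|$.

\medskip\noindent
\textbf{Assumption 1}: For a given $\beta\in[1,\infty]$, (i) $f$ is continuous and positive on $[0,1]$; (ii) $\pi\in C^\beta$ and $0<\pi<1$ on $[0,1]$; (iii) $\phi\in C^{\beta+1}$ and $\phi'>0$ on $[0,1]$.

\medskip\noindent
Let $f_d$ be the density of $Y$ given $D=d$, multiplied by $\Pr(D=d)$. Let $\lambda=\pi/(1-\pi)$ be the selection odds. Then
\begin{equation}\label{obs}
f_0=(1-\pi)f,\qquad f_1(\phi(y))\,\phi'(y)=\lambda(y)f_0(y).
\end{equation}
The next two examples show how $\pi$ can be smoother than $f$.

\medskip\noindent
Example 2.1 (Smooth copula): Let $\nu$ be uniform on $[0,1]$, and let $(\epsilon,\nu)$ have an unknown copula $\Gamma$. Then $\pi_z(y)=\partial_1\Gamma(F(y),m(z))$, where $F$ is the c.d.f. of $\epsilon$. Suppose $\partial_1\Gamma(\cdot,m(z))$ is infinitely differentiable on $[0,1]$ with values in $(0,1)$, as it is for the Frank copula when $0<m(z)<1$. Then $f\in C^\alpha$ implies $\pi\in C^{\alpha+1}$. Thus selection is automatically one derivative smoother than the error density.

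\medskip\noindent
Example 2.2 (Log-concave errors): Let $(y_j)$ be dense in $[0,1]$, and let $f(y)\propto\exp(-\sum_j2^{-j}|y-y_j|)$. This density is Lipschitz and log-concave, but it is not $C^2$ on any interval. With the copula of Example 2.1, Assumption 1-(ii) holds for $\beta=2$.

\subsection{Identification}
Let $\mathscr C$ be the support of the complier measure $f(\pi_1-\pi_0)\,dy$. It is empty when there is no instrument. Condition (iv) in Theorem 1 of FVX requires $\mathscr C=[0,1]$. Let $\Sigma$ be the set of points that have no neighborhood on which $f$ is $C^\beta$. By \eqref{obs}, $\Sigma$ is unchanged if $f$ is replaced by $f_0$, so both sets are determined by the distribution of the observables. Define the closed set
\[
\mathscr K=\mathscr C\cup\Sigma\cup\{0,1\}.
\]

The role of $\Sigma$ comes from the following lemma. It says that a continuous function cannot reproduce its own irregularities under a smooth displacement.

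\begin{lemma}\label{rigid}
Let $\beta\in[1,\infty]$, and let $S\in C^{\beta+1}$ be a bijection of $[0,1]$ with $S'>0$. Suppose $g$ is continuous on $[0,1]$ and $g\circ S-g\in C^\beta$. If $S(y)\ne y$, then $g$ is $C^\beta$ on a neighborhood of $y$.
\end{lemma}

The identified set for $\phi(y)$ is the set of its values over all structures that satisfy Assumption 1 and generate the same distribution of $(Y,D,Z)$.

\begin{theorem}\label{ident}
In the model \eqref{model}, suppose Assumption 1 holds. If $y\in\mathscr K$, then $\phi(y)$ is identified. Otherwise, let $(\underline y,\overline y)$ be the component of $[0,1]\setminus\mathscr K$ that contains $y$. Then the identified set for $\phi(y)$ is the open interval $(\phi(\underline y),\phi(\overline y))$. In particular, all ITEs are identified if and only if $\mathscr C\cup\Sigma=[0,1]$.
\end{theorem}

\noindent
Under Assumption 1, the condition $\mathscr C\cup\Sigma=[0,1]$ is thus the weakest possible replacement for FVX's relevance and support conditions. When $\Sigma=[0,1]$, the proof does not use $Z$. The distribution of $(Y,D)$ then identifies $\phi$, hence $\lambda$ and $f$ by \eqref{obs}, and hence the distribution of the ITE.

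The case $\Sigma=[0,1]$ is not exceptional. Fix a non-integer $\alpha>0$. For an interval $I$, let $\dev(v,I)$ be the distance, in the sup norm on $I$, from $v$ to the polynomials of degree at most $\lfloor\alpha\rfloor$. We say that $v\in C^\alpha$ is \emph{exactly $\alpha$-smooth} if $\inf_I|I|^{-\alpha}\dev(v,I)>0$, where $I$ ranges over all subintervals of $[0,1]$.

\begin{lemma}\label{generic}
For non-integer $\alpha>0$, the exactly $\alpha$-smooth functions form an open and dense subset of $C^\alpha[0,1]$. None of them is $C^\beta$ on any interval, for any $\beta>\alpha$.
\end{lemma}

\noindent
Exact smoothness is preserved under multiplication by a positive constant, so it is also open and dense among positive densities. For every non-integer $\alpha<\beta$, the instrument is therefore unnecessary for an open and dense set of error densities in $C^\alpha$.

Three features of Assumption 1 cannot simply be dropped. First, if $\pi$ may be as rough as $f$, the construction in the proof of Theorem \ref{ident} applies to every interval without compliers. Second, suppose there is no instrument and $\phi'$ may be as rough as $f$. Take any other smooth odds $\tilde\lambda$ with $\int\tilde\lambda f_0=\int\lambda f_0$. The increasing map that carries $\tilde\lambda f_0$ to $f_1$ then gives an observationally equivalent structure. Third, bounded support matters. On the real line, let $f_0(y)\propto\exp\{-y^2/2+W(y)\}$, where $W$ is continuous, nowhere differentiable and has period one. By \eqref{obs}, a zero effect with $\lambda=1$ is observationally equivalent to a unit effect with $\lambda(y)=e^{-y-1/2}$.

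\subsection{Estimation}
From now on there is no instrument, and we observe an i.i.d. sample $\{(Y_i,D_i):i=1,\dots,n\}$. Fix a non-integer $\alpha>1$, and constants $\beta>\alpha$, $s\ge\beta+1$ and $L>1$. Let $\Theta$ be the set of pairs $(\tilde\phi,\tilde\lambda)$ such that $\tilde\phi$ is a bijection of $[0,1]$ and
\[
\tilde\phi'\ge1/L,\qquad\|\tilde\phi\|_{C^s}\le L,\qquad\tilde\lambda\ge1/L,\qquad\|\tilde\lambda\|_{C^\beta}\le L.
\]
For a bounded function $b$, let
\[
Q(\tilde\phi,\tilde\lambda;b)=\mathbb E\big[D\,b(\tilde\phi^{-1}(Y))-(1-D)\tilde\lambda(Y)b(Y)\big].
\]
By \eqref{obs}, $Q(\phi,\lambda;b)=0$ for every $b$. An error in $\tilde\phi$ displaces the fine features of the treated density, and no smooth $\tilde\lambda$ can undo this. We therefore choose functions $b$ that resemble those features.

With $\rho$ given by \eqref{rho}, let $N=n/\ln n$ and $\delta_n=N^{-\rho}$. To detect an error of size $r$, we examine features of length $\ell_r$ over windows of length $w_r$, where
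\[
\ell_r=r^{1/(1+\beta-\alpha)},\qquad w_r=r^{1/s}.
\]
Let $K$ be an infinitely differentiable kernel supported on $[-1,1]$, with $\int K=1$ and $\int x^jK(x)dx=0$ for $1\le j\le\beta$. Write $K_\ell=K(\cdot/\ell)/\ell$, and let $\psi_\ell=K_\ell-K_{A\ell}$ for a large constant $A$. We use every $r\in\{\delta_n,2\delta_n,4\delta_n,\dots\}$ such that $2A\ell_r\le w_r\le1/3$. For each such $r$, we use every interval $J=[jw_r,(j+1)w_r]$, with $j$ an integer, that lies in $[w_r,1-w_r]$.

The estimator has two stages, each based on half of the sample. First, let $\hat a_\ell(y)$ be the average of $(1-D_i)\psi_\ell'(y-Y_i)$ over the first half, and define
\[
b_{r,J}(z)=\ell_r^{1-\alpha}\int_J\psi_{\ell_r}(y-z)\,\hat a_{\ell_r}(y)\,dy.
\]
Second, let $\hat Q$ be the sample analogue of $Q$ in the second half. For a large constant $B$, call $(\tilde\phi,\tilde\lambda)\in\Theta$ \emph{feasible} if, for all $y$ and all $(r,J)$,
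\begin{equation}\label{feas}
|\hat Q(\tilde\phi,\tilde\lambda;\mathbf 1_{[0,y]})|\le BN^{-1/2},\qquad
|\hat Q(\tilde\phi,\tilde\lambda;b_{r,J})|\le B(w_r/N)^{1/2}.
\end{equation}
Let $(\hat\phi,\hat\lambda)$ be any feasible pair, or an arbitrary element of $\Theta$ if there is none.\footnote{The constraints are Borel in the data and the pair, so a universally measurable selection exists. The proof covers all feasible pairs at once.} The estimate $\hat\Delta_i$ is obtained by substituting $\hat\phi$ for $\phi$ in the formula for $\Delta$. The procedure requires knowledge of $(\alpha,\beta,s,L)$, and we make no claim about its computational cost.

\section{Asymptotic Properties}

A uniform rate requires a quantitative version of the condition $\Sigma=[0,1]$. We impose it on the observable function $f_0$.

\medskip\noindent
\textbf{Assumption 2}: (i) $(\phi,\lambda)\in\Theta$. (ii) $f_0\ge1/L$ and $\|f_0\|_{C^\alpha}\le L$. (iii) $\dev(f_0,I)\ge|I|^\alpha/L$ for every interval $I\subseteq[0,1]$.

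\medskip\noindent
Let $\mathcal M(L)$ be the class of structures with no instrument that satisfy Assumption 2. By Lemma \ref{generic}, it is nonempty for large $L$. Assumption 2-(iii) cannot be omitted. Without it the class contains smooth densities, for which Theorem \ref{ident} shows that $\phi$ is not identified.

\begin{theorem}\label{upper}
Suppose $\alpha>1$ is not an integer, $\beta\ge\alpha+1/2$ and $s\ge\beta+1$. There are constants $A$, $B$ and $C$, depending only on $(\alpha,\beta,s,L)$ and $K$, such that
\[
\sup_{\mathcal M(L)}\Pr\Big(\|\hat\phi-\phi\|+\max_{i\le n}|\hat\Delta_i-\Delta_i|>C(\ln n/n)^\rho\Big)\to0.
\]
\end{theorem}

Next, we show that this rate cannot be improved, whatever the distribution of untreated outcomes may be.

\begin{theorem}\label{lower}
Suppose $\alpha>1$ is not an integer, $\beta>\alpha$ and $s\ge\beta+1$. For every $L$ there are $L'\ge L$ and $c>0$ with the following property. Fix any structure in $\mathcal M(L)$, and let $\mathcal M_0$ consist of the structures in $\mathcal M(L')$ that have the same distribution of $Y$ given $D=0$. Then
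\[
\liminf_{n\to\infty}\ \inf_{\check\phi}\ \sup_{\mathcal M_0}\Pr\big(\|\check\phi-\phi\|\ge c(\ln n/n)^\rho\big)\ge1/2,
\]
where the infimum is over all estimators.
\end{theorem}

\noindent
Together, the two theorems show that $(\ln n/n)^\rho$ is the minimax rate over $\mathcal M(L)$ when $\beta\ge\alpha+1/2$ and $L$ is large. We do not determine the rate when $\alpha<\beta<\alpha+1/2$ or when $\alpha\le1$.

The exponent has a simple interpretation. An error $\delta$ in $\phi$ changes the features of length $\ell$ by $\delta\ell^{\alpha-1}$. Selection can imitate this change as long as it is below $\ell^\beta$, that is, for $\ell\ge\ell_\delta$. The finer features leave a discrepancy of size $\ell_\delta^\beta$ on a window of length $w_\delta$. The rate solves $nw_\delta\ell_\delta^{2\beta}=\ln n$.

Since $\alpha>1$, we have $\rho<1/2$. An instrument that satisfies FVX's conditions therefore improves the rate by a power of $n$, but that power vanishes as $\beta\to\infty$. The smoothness supplied by Example 2.1 is $\beta=\alpha+1$, which gives $\rho=1/(\alpha+1+1/s)$. For instance, $(\alpha,\beta,s)=(3/2,5/2,7/2)$ gives $\rho=14/39$.

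\section*{References}
{\small\parindent=0pt\parskip=3pt
Athey, S., P. Bickel, A. Chen, G. Imbens and M. Pollmann (2023): ``Semiparametric estimation of treatment effects in randomised experiments,'' \emph{JRSS B}, 85. arXiv:2109.02603.

Castillo, I. and E. Cator (2011): ``Semiparametric shift estimation based on the cumulated periodogram for non-regular functions,'' \emph{Electronic Journal of Statistics}, 5.

Chesher, A. (2003): ``Identification in nonseparable models,'' \emph{Econometrica}, 71.

Compton, S. and G. Valiant (2025): ``Attainability of two-point testing rates for finite-sample location estimation,'' arXiv:2502.05730.

de la Llave, R., J. Marco and R. Moriy\'on (1986): ``Canonical perturbation theory of Anosov systems and regularity results for the Livsic cohomology equation,'' \emph{Annals of Mathematics}, 123.

Denjoy, A. (1932): ``Sur les courbes d\'efinies par les \'equations diff\'erentielles \`a la surface du tore,'' \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 11.

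D'Haultf\oe uille, X. and P. F\'evrier (2015): ``Identification of nonseparable triangular models with discrete instruments,'' \emph{Econometrica}, 83.

Feng, Q., Q. Vuong and H. Xu (2016): ``Estimation of heterogeneous individual treatment effects with endogenous treatments,'' arXiv:1610.08899.

Gin\'e, E. and R. Nickl (2010): ``Confidence bands in density estimation,'' \emph{Annals of Statistics}, 38.

H\"ormander, L. (1976): ``The boundary problems of physical geodesy,'' \emph{Archive for Rational Mechanics and Analysis}, 62.

Klein, R. and F. Vella (2010): ``Estimating a class of triangular simultaneous equations models without exclusion restrictions,'' \emph{Journal of Econometrics}, 154.

Kneip, A. and T. Gasser (1992): ``Statistical tools to analyze data representing a sample of curves,'' \emph{Annals of Statistics}, 20.

Lewbel, A. (2012): ``Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models,'' \emph{Journal of Business \& Economic Statistics}, 30.

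Ma, J., V. Marmer and Z. Yu (2023): ``Inference on individual treatment effects in nonseparable triangular models,'' \emph{Journal of Econometrics}, 235.

Ma, J., V. Marmer and Z. Yu (2025): ``Inference on the distribution of individual treatment effects in nonseparable triangular models,'' arXiv:2509.15401.

Park, S. and S. Gupta (2012): ``Handling endogenous regressors by joint estimation using copulas,'' \emph{Marketing Science}, 31.

Torgovitsky, A. (2015): ``Identification of nonseparable models using instruments with small support,'' \emph{Econometrica}, 83.

Tsybakov, A. (2009): \emph{Introduction to Nonparametric Estimation}, Springer.

Vuong, Q. and H. Xu (2017): ``Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity,'' \emph{Quantitative Economics}, 8.
\par}

\appendix
\section{Proofs}

We use standard facts about H\"older spaces on a compact interval. See e.g. H\"ormander (1976, Appendix A). Products satisfy
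\begin{equation}\label{tame}
\|uv\|_{C^\beta}\le C\big(\|u\|\,\|v\|_{C^\beta}+\|u\|_{C^\beta}\|v\|\big).
\end{equation}
Compositions satisfy $\|v\circ S\|_{C^\beta}\le C\|v\|_{C^\beta}$ when $S$ is bounded in $C^{\max(\beta,1)}$. For $\beta\ge1$, inversion preserves bounded sets of maps whose derivatives are bounded away from zero. For $\beta>1$ and $0<x\le1$,
\begin{align}
\|v'\|&\le C\big(x^{-1}\|v\|+x^{\beta-1}\|v\|_{C^\beta}\big),\label{int1}\\
\|v\|&\le C\Big(x^{-1}\sup_{|I|\le x}\Big|\int_Iv\Big|+x^\beta\|v\|_{C^\beta}\Big).\label{int2}
\end{align}
Both inequalities follow from Taylor's formula on intervals of length $x$ and the equivalence of norms on polynomials of bounded degree.

\subsection{Proof of Lemma \ref{rigid}}
Let $S^j$ be the $j$-th iterate of $S$. Since $S(y)\ne y$, there is a closed interval $I$, with $y$ in its interior, that is disjoint from $S(I)$. Because $S$ is increasing, the intervals $I_j=S^j(I)$ are ordered and disjoint. Hence $\sum_j|I_j|\le1$. The interval $I$ does not depend on $\beta$, so we may assume $\beta<\infty$. In this proof, norms are taken on $I$, constants do not depend on $j$, and $C^0$ denotes the essentially bounded functions.

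First, we show that
\begin{equation}\label{dist}
\|(S^j)'\|_{C^\kappa}\le C|I_j|\quad\text{for all }j
\end{equation}
holds with $\kappa=\beta-1$. The function $\ln S'$ is Lipschitz, and $\ln(S^j)'=\sum_{i<j}(\ln S')\circ S^i$. The oscillation of $\ln(S^j)'$ on $I$ is therefore at most $C\sum_i|I_i|\le C$. Since $(S^j)'$ integrates to $|I_j|$ on $I$, this gives \eqref{dist} for $\kappa=0$.

Suppose \eqref{dist} holds for some $\kappa\le\beta-1$. Then $S^j$ is bounded in $C^{\kappa+1}$. For any $v\in C^{\kappa+1}[0,1]$, it follows that
\begin{equation}\label{dist2}
\|(v\circ S^j)'\|_{C^\kappa}=\|(v'\circ S^j)(S^j)'\|_{C^\kappa}\le C_v|I_j|.
\end{equation}
Take $v=\ln S'$ and sum over the iterates. This shows that the derivative of $\ln(S^j)'$ is bounded in $C^\kappa$. Hence $(S^j)'/(S^j)'(y)$ is bounded in $C^{\kappa+1}$. As $(S^j)'(y)\le C|I_j|$, we obtain \eqref{dist} for $\kappa+1$, and so for all smaller exponents. Finitely many steps give \eqref{dist} and \eqref{dist2} for $\kappa=\beta-1$.

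Now let $u=g\circ S-g$. For $x\in I$ and every $k$,
\[
g(x)-g(y)=\big[g(S^k(x))-g(S^k(y))\big]-\sum_{j<k}\big[u(S^j(x))-u(S^j(y))\big].
\]
The first bracket tends to zero, because $g$ is uniformly continuous and $|I_k|\to0$. By \eqref{dist2}, the $j$-th term of the sum has $C^\beta$ norm at most $C|I_j|$. The series therefore converges in $C^\beta(I)$, and $g\in C^\beta(I)$. \qed

\subsection{Proof of Theorem \ref{ident}}
Mark an observationally equivalent structure with tildes, and let $S=\phi^{-1}\circ\tilde\phi$. This is a $C^{\beta+1}$ bijection of $[0,1]$ with $S'>0$. The two structures have the same $f_0$ and $f_1$. By \eqref{obs},
\begin{equation}\label{coh}
\tilde\lambda f_0=(f_1\circ\tilde\phi)\,\tilde\phi'=(\lambda\circ S)\,S'\,(f_0\circ S).
\end{equation}
With $g=\ln f_0$, we get $g\circ S-g=\ln\tilde\lambda-\ln\lambda\circ S-\ln S'\in C^\beta$. By Lemma \ref{rigid}, $S$ fixes every point of $\Sigma$.

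Next, let $G(y)=\int_0^yf(\pi_1-\pi_0)$. As in Vuong and Xu (2017),
\begin{align*}
G(y)&=\Pr(Y\le y,D=0\mid Z=0)-\Pr(Y\le y,D=0\mid Z=1)\\
&=\Pr(Y\le\phi(y),D=1\mid Z=1)-\Pr(Y\le\phi(y),D=1\mid Z=0).
\end{align*}
The first line shows that $G$ is the same in both structures. The second line, applied to each structure, gives $G=G\circ S$. If $S(y)\ne y$, then the monotone function $G$ is constant between $S^{-1}(y)$ and $S(y)$. That interval is a neighborhood of $y$, so $y\notin\mathscr C$. Thus $S$ fixes $\mathscr K$ pointwise and maps each component $(\underline y,\overline y)$ of its complement onto itself. This proves identification on $\mathscr K$, and shows that $\tilde\phi(y)\in(\phi(\underline y),\phi(\overline y))$ elsewhere.

Conversely, take $y$ and $y'$ in $(\underline y,\overline y)$. Choose an infinitely differentiable bijection $S$ with $S'>0$ and $S(y)=y'$ that equals the identity outside a compact subinterval of $(\underline y,\overline y)$. Let $\tilde\phi=\phi\circ S$, and define $\tilde\lambda$ by \eqref{coh}. Then $\tilde\lambda\in C^\beta$, because $f_0$ is $C^\beta$ on compact subsets of $(\underline y,\overline y)$ and $\tilde\lambda=\lambda$ off the subinterval. Let $\tilde f=(1+\tilde\lambda)f_0$, which integrates to one by a change of variables. Set $\tilde\pi_0=\tilde\pi_1=\tilde\lambda/(1+\tilde\lambda)$ on $(\underline y,\overline y)$, and $\tilde\pi_z=\pi_z$ elsewhere.

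This structure satisfies Assumption 1. On $(\underline y,\overline y)$ we have $\pi_0=\pi_1$ almost everywhere. Given either value of $Z$, both structures therefore give untreated outcomes the density $f_0$ on this interval. By \eqref{coh}, both give treated outcomes the density $f_1$ on its image under $\phi$. Elsewhere the structures coincide. They are thus observationally equivalent, and $\tilde\phi(y)=\phi(y')$. Finally, $\mathscr C\cup\Sigma$ is closed, so it equals $[0,1]$ if and only if $\mathscr K$ does. \qed

\subsection{Proof of Lemma \ref{generic}}
Let $k=\lfloor\alpha\rfloor$. The map $\dev(\cdot,I)$ is a seminorm, and Taylor's formula gives $\dev(v,I)\le C\|v\|_{C^\alpha}|I|^\alpha$. This proves openness. If $v$ is $C^\beta$ on an interval, then $\dev(v,I)\le C|I|^{\min(\beta,k+1)}=o(|I|^\alpha)$ on its subintervals. This proves the last claim.

For density, fix an infinitely differentiable $\chi$ with compact support in $(0,1)$, with $\chi\ge0$ and $\max\chi=1$. Let $c_0=\dev(\chi,[0,1])>0$. Choose an integer $\Lambda\ge2$ with $\sum_{i\ge1}\Lambda^{-i\alpha}\le c_0/2$. At level $j\ge1$, divide $[0,1]$ into cells $H$ of length $\Lambda^{-j}$, and let $\chi_H$ be $\chi$ transplanted to $H$. Given $v_0\in C^\alpha$ and $\varepsilon>0$, define
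\[
v_j=v_{j-1}+\varepsilon\Lambda^{-j\alpha}\sum_H\pm\chi_H.
\]
By the triangle inequality, the sign in each cell can be chosen so that $\dev(v_j,H)\ge\varepsilon c_0|H|^\alpha$. The later levels add at most half this amount in the sup norm. Hence the limit satisfies $\dev(v_\infty,H)\ge\varepsilon c_0|H|^\alpha/2$ on every cell. Every interval $I$ contains a cell of length at least $|I|/(2\Lambda)$, so the required infimum is positive.

The derivatives of $v_\infty-v_0$ up to order $k$ are bounded by $C\varepsilon$. The increment of the $k$-th derivative over a distance $x$ is at most
\[
C\varepsilon\sum_j\Lambda^{-j(\alpha-k)}\min(1,x\Lambda^j)\le C\varepsilon x^{\alpha-k},
\]
since $0<\alpha-k<1$. Thus $\|v_\infty-v_0\|_{C^\alpha}\le C\varepsilon$. \qed

\subsection{Proof of Theorem \ref{upper}}
All bounds are uniform over $\mathcal M(L)$. By the definitions of $\rho$, $\ell_r$ and $w_r$, for $\delta_n\le r\le1$ we have
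\begin{equation}\label{scales}
\ell_r^\beta=r\ell_r^{\alpha-1},\qquad Nw_r\ell_r^{2\beta}\ge1,\qquad N\ell_r^{2\alpha+1}\ge N\ell_{\delta_n}^{2\beta}=1/w_{\delta_n}\to\infty.
\end{equation}
The last relation uses $\beta\ge\alpha+1/2$. We write $\ell=\ell_r$ and $w=w_r$.

\medskip\noindent
\emph{Step 1: The filtered density.} Let $a=(\psi_\ell*f_0)'$ on $[A\ell,1-A\ell]$. The function $\psi_\ell$ and its derivatives annihilate polynomials of degree at most $\beta$. Hence $|a|\le C\ell^{\alpha-1}$ and $|a'|\le C\ell^{\alpha-2}$. We claim that, if $A$ is large enough, every window $J$ satisfies
\begin{equation}\label{energy}
\int_Ja^2\ge cw\ell^{2\alpha-2}.
\end{equation}
Let $k=\lfloor\alpha\rfloor$, and write $f_0=\psi_\ell*f_0+K_{A\ell}*f_0+(f_0-K_\ell*f_0)$. The last term is bounded by $C_1\ell^\alpha$. The $(k+1)$-th derivative of the middle term is bounded by $C_1(A\ell)^{\alpha-k-1}$. Here $C_1$ does not depend on $A$. For an interval $I\subseteq J$ of length $\sqrt A\,\ell$, Assumption 2-(iii) gives
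\[
\dev(\psi_\ell*f_0,I)\ge|I|^\alpha\big(L^{-1}-C_1A^{-\alpha/2}-C_1A^{-(k+1-\alpha)/2}\big).
\]
Fix $A$ so that the bracket is at least $1/(2L)$. The left side is at most $\int_I|a|$, so $\int_Ia^2\ge|I|^{2\alpha-1}/(4L^2)$ by the Cauchy--Schwarz inequality. Summing over disjoint intervals $I\subseteq J$ proves \eqref{energy}.

\medskip\noindent
\emph{Step 2: Sampling errors.} Let $\mathbb E_n$ denote the average over either half of the sample. Apply Bernstein's inequality to the intervals with endpoints on a grid of mesh $1/n$, and use monotonicity between grid points. With probability tending to one, for all intervals $I$ and $d=0,1$,
\begin{equation}\label{intervals}
|(\mathbb E_n-\mathbb E)\mathbf 1(Y\in I,D=d)|\le C\sqrt{(|I|+N^{-1})/N}.
\end{equation}
Consider a Lipschitz function $v$ supported on an interval of length $x\ge\ell$, with $|v|\le\eta$ and $|v'|\le\eta/\ell$. Split this interval into pieces of length $\ell$ and integrate by parts on each. Since $\ell\ge1/N$, \eqref{intervals} implies
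\begin{equation}\label{bv}
|(\mathbb E_n-\mathbb E)v(Y)\mathbf 1(D=d)|\le C\eta x(N\ell)^{-1/2}.
\end{equation}
In the same way, \eqref{intervals} implies
\begin{equation}\label{ks}
\sup_{\Theta}\sup_y|(\hat Q-Q)(\tilde\phi,\tilde\lambda;\mathbf 1_{[0,y]})|\le CN^{-1/2}.
\end{equation}

Taking $v=\psi_\ell'(y-\cdot)$ in \eqref{bv} and using \eqref{scales}, we get
\begin{equation}\label{ahat}
|\hat a_\ell-a|\le C\ell^{-1}(N\ell)^{-1/2}=o(\ell^{\alpha-1})
\end{equation}
on every window. Hence $b=b_{r,J}$ satisfies $|b^{(j)}|\le C\ell^{-j}$ for $j=0,1,2$. It is supported on an interval of length at most $2w$.

Condition on the first half of the sample. The summands of $\hat Q(\phi,\lambda;b)$ have mean zero, are bounded by $C$, and have variance at most $Cw$. There are $O(N)$ pairs $(r,J)$. By Bernstein's inequality and \eqref{ks}, for large $B$ the true pair $(\phi,\lambda)$ is feasible with probability tending to one. The rest of the proof is deterministic, on the event that this holds together with \eqref{intervals}.

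\medskip\noindent
\emph{Step 3: Consistency.} Take any feasible $(\tilde\phi,\tilde\lambda)$, and let
\[
S=\phi^{-1}\circ\tilde\phi,\quad t=S-\id,\quad\tau=\|t\|,\quad\mu=(\lambda\circ S)S',\quad e=\mu-\tilde\lambda.
\]
Then $t$ is bounded in $C^s$, the functions $\mu$ and $e$ are bounded in $C^\beta$, and $\mu\ge c$. A change of variables gives $Q(\tilde\phi,\tilde\lambda;b)=\int bR$, where
\[
R=\mu\,(f_0\circ S)-\tilde\lambda f_0=\mu\,(f_0\circ S-f_0)+ef_0.
\]
By \eqref{feas} and \eqref{ks}, $\sup_y|\int_0^yR|\le CN^{-1/2}$.

This bound forces $\tau\le\tau_n$ for a deterministic sequence $\tau_n\to0$. Otherwise, there would be a sequence of structures and pairs with $\sup_y|\int_0^yR|\to0$ and $\tau$ bounded away from zero. By the Arzel\`a--Ascoli theorem, along a subsequence $f_0$, $\lambda$, $\tilde\lambda$, $\phi$, $\tilde\phi$, $\phi'$ and $\tilde\phi'$ converge uniformly. The limits satisfy the same constraints, including Assumption 2-(iii), and have $R=0$ and $S\ne\id$. But $R=0$ is equation \eqref{coh}, so Lemmas \ref{rigid} and \ref{generic} give $S=\id$, a contradiction.

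Since $1/f_0$ is Lipschitz, integration by parts gives $\sup_y|\int_0^yR/f_0|\le CN^{-1/2}$. Moreover, $|R/f_0-e|\le C\tau$. Applying \eqref{int2} with $x=N^{-1/(2\beta+2)}$, we obtain
\begin{equation}\label{ebound}
\|e\|\le C\big(\tau+N^{-\beta/(2\beta+2)}\big).
\end{equation}

\medskip\noindent
\emph{Step 4: A large error produces a large population moment.} Suppose $\tau\ge M\delta_n$, where $M\ge1$ is a constant to be chosen. The constants $c$ and $C$ below do not depend on $M$, and $o(\cdot)$ refers to $n\to\infty$ with $M$ fixed. Choose $r=2^j\delta_n$ with $Mr\le\tau<2Mr$. Since $r\le\tau_n\to0$ and $1<1+\beta-\alpha<s$, we have $\tau=o(\ell)$ and $\ell=o(w)$. In particular, the estimator uses this $r$ when $n$ is large.

By \eqref{int1} with $x=\tau^{1/s}$,
\begin{equation}\label{tprime}
\|t'\|\le C\tau^{1-1/s}\le CM^{-1/s}\tau/w.
\end{equation}
For large $M$, $t$ therefore has constant sign and satisfies $|t|\ge\tau/2$ within distance $3w$ of a maximizer of $|t|$. As $t(0)=t(1)=0$, this maximizer lies in a window $J\subseteq[2w,1-2w]$.

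By \eqref{scales}, $\tau/\ell\ge\ell^{\beta-\alpha}\ge N^{-(\beta-\alpha)/(2\beta)}$. Because $\alpha>1$, we have $(\beta-\alpha)/(2\beta)<\beta/(2\beta+2)$. Thus \eqref{ebound} gives
\begin{equation}\label{esmall}
\|e\|=o(\tau/\ell).
\end{equation}

Fix $y\in J$. Write $f_0=T+V$, where $T$ is the Taylor polynomial of degree $\lfloor\alpha\rfloor$ at $y$. Within distance $(A+1)\ell$ of $y$, we have $|V|\le C\ell^\alpha$ and $|V'|\le C\ell^{\alpha-1}$. Decompose
\[
R=\big[\mu\,(T\circ S-T)+eT\big]+eV+\mu\,(V\circ S-V).
\]
The bracket is bounded in $C^\beta$, so its convolution with $\psi_\ell$ is $O(\ell^\beta)=O(r\ell^{\alpha-1})$. By \eqref{esmall}, the convolution of $eV$ at $y$ is $o(\tau\ell^{\alpha-1})$. The last term contributes
\[
\int\psi_\ell(y-z)\,\mu(z)\big[V(z+t(z))-V(z)\big]dz.
\]
Replacing $\mu(z)$ by $\mu(y)$ changes this by $O(\tau\ell^\alpha)$. Replacing $t(z)$ by $t(y)$ changes it by $O(\|t'\|\ell^\alpha)$. Both changes are $o(\tau\ell^{\alpha-1})$, by \eqref{tprime}. Since $\psi_\ell$ annihilates $T$, what remains is
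\[
\mu(y)\big[(\psi_\ell*f_0)(y+t(y))-(\psi_\ell*f_0)(y)\big]=\mu(y)t(y)a(y)+O(\tau^2\ell^{\alpha-2}).
\]
Hence $|\psi_\ell*R-\mu ta|\le\ell^{\alpha-1}\{Cr+o(\tau)\}$ on $J$. For $b=b_{r,J}$, we have $\int bR=\ell^{1-\alpha}\int_J\hat a_\ell\,(\psi_\ell*R)$. Using \eqref{energy}, \eqref{ahat} and the constant sign of $t$, we conclude that
\begin{equation}\label{large}
|Q(\tilde\phi,\tilde\lambda;b)|\ge w\ell^{\alpha-1}\{c\tau-Cr-o(\tau)\}.
\end{equation}

\medskip\noindent
\emph{Step 5: Feasibility makes the same moment small.} Both $(\tilde\phi,\tilde\lambda)$ and $(\phi,\lambda)$ are feasible, and $Q(\phi,\lambda;b)=0$. Therefore,
\[
|Q(\tilde\phi,\tilde\lambda;b)|\le2B(w/N)^{1/2}+\big|(\mathbb E_n-\mathbb E)\big[Dv_1(Y)-(1-D)v_0(Y)\big]\big|,
\]
where $v_1=(b\circ S^{-1}-b)\circ\phi^{-1}$ and $v_0=(\tilde\lambda-\lambda)b$. Each of these functions is supported on an interval of length at most $Cw$.

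The bounds on the derivatives of $b$ and \eqref{tprime} give $|v_1|\le C\tau/\ell$ and $|v_1'|\le C\tau/\ell^2$. Next,
\[
\|\tilde\lambda-\lambda\|\le\|e\|+C(\tau+\|t'\|)\le C\tau/\ell.
\]
Since $\ell^{\beta-1}\le r/\ell^2$, inequality \eqref{int1} with $x=\ell$ gives $\|(\tilde\lambda-\lambda)'\|\le C\tau/\ell^2$. Thus $v_0$ satisfies the same bounds as $v_1$. By \eqref{bv} and \eqref{scales},
\[
|Q(\tilde\phi,\tilde\lambda;b)|\le2Bw\ell^\beta+C\frac\tau\ell\,w(N\ell)^{-1/2}=w\ell^{\alpha-1}\{2Br+o(\tau)\}.
\]
Comparing this with \eqref{large} gives $c\tau\le(C+2B)r+o(\tau)$. As $\tau\ge Mr$, this is impossible when $M$ is large enough and $n$ is large. Hence $\tau<M\delta_n$ for every feasible pair. The theorem follows from $\|\tilde\phi-\phi\|\le L\tau$ and $\|\tilde\phi^{-1}-\phi^{-1}\|=\tau$. \qed

\subsection{Proof of Theorem \ref{lower}}
Let $(f_0,\phi,\lambda)$ be the given structure. Write $\delta=\delta_n$, $\ell=\ell_\delta$ and $w=w_\delta$, so that $\delta\ell^{\alpha-1}=\ell^\beta$ and $nw\ell^{2\beta}=\ln n$. Let $g=\ln f_0$ and $g_\ell=K_\ell*g$. Since $g$ is bounded in $C^\alpha$ and $1<\alpha<\beta$, on $[1/4,3/4]$ we have
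\begin{equation}\label{moll}
\|g_\ell'\|\le C,\qquad\|(g_\ell-g)'\|\le C\ell^{\alpha-1},\qquad\|g_\ell'\|_{C^\beta}\le C\ell^{\alpha-1-\beta}=C/\delta.
\end{equation}

Place $p=\lfloor1/(2w)\rfloor$ intervals $[y_j,y_j+w]$ with disjoint interiors in $[1/4,3/4]$. With $\chi$ as in the proof of Lemma \ref{generic} and $\varepsilon\in(0,1]$, let
\[
t_j(y)=\varepsilon\delta\,\chi\big((y-y_j)/w\big),\qquad S_j=\id+t_j,\qquad G_j=g_\ell\circ S_j-g_\ell,
\]
where $G_j=0$ outside the $j$-th interval. Then $\|t_j\|_{C^s}\le C$ and $\|t_j'\|\to0$, so for large $n$ the map $S_j$ is a diffeomorphism that preserves this interval. Define the $j$-th alternative by
\[
\phi_j=\phi\circ S_j,\qquad\lambda_j=(\lambda\circ S_j)\,S_j'\,e^{G_j},\qquad f_{0j}=c_jf_0,
\]
where the constant $c_j$ makes $(1+\lambda_j)f_{0j}$ integrate to one. It has the same distribution of $Y$ given $D=0$ as the original structure.

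First, we check smoothness. We have $G_j=t_j\int_0^1g_\ell'\circ(\id+xt_j)\,dx$. By \eqref{tame} and \eqref{moll},
\[
\|G_j\|_{C^\beta}\le C\big(\|t_j\|\,\|g_\ell'\|_{C^\beta}+\|t_j\|_{C^\beta}\|g_\ell'\|\big)\le C.
\]
Hence $\lambda_j$ is bounded in $C^\beta$ and bounded away from zero, and $\phi_j$ is bounded in $C^s$ with $\phi_j'\ge1/(2L)$. We show below that $c_j\to1$. For large $n$, all the alternatives therefore belong to $\mathcal M(L')$, with $L'$ depending only on $(\alpha,\beta,s,L)$.

Next, we compare the distributions of the data. By \eqref{obs}, the likelihood ratio of the $j$-th alternative to the original structure equals $c_j$ when $D=0$. When $D=1$, it equals $c_j\exp\{\xi_j(\phi_j^{-1}(Y))\}$, where
\[
\xi_j=(g_\ell-g)\circ S_j-(g_\ell-g).
\]
The function $\xi_j$ vanishes outside the $j$-th interval. By \eqref{moll}, $|\xi_j|\le C\varepsilon\delta\ell^{\alpha-1}=C\varepsilon\ell^\beta$. Since the likelihood ratio has mean one, $|c_j-1|\le C\varepsilon w\ell^\beta$. The $\chi^2$-divergence for one observation is thus at most $C\varepsilon^2w\ell^{2\beta}$. It follows that the Kullback--Leibler divergence for the whole sample is at most $C\varepsilon^2\ln n$. Because $\ln p\sim(\rho/s)\ln n$, we can fix $\varepsilon$ so that this is at most $(\ln p)/10$ for large $n$.

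Finally, the mappings $\phi,\phi_1,\dots,\phi_p$ are at least $\varepsilon\delta/L$ apart in the sup norm. We use Theorem 2.5 of Tsybakov (2009). It applies to $p+1\ge3$ hypotheses that are pairwise $2\sigma$ apart and whose average Kullback--Leibler divergence from the first is at most $\kappa\ln p$, with $0<\kappa<1/8$. It states that every estimator makes an error of at least $\sigma$, under one of the hypotheses, with probability at least
\[
\frac{\sqrt p}{1+\sqrt p}\Big(1-2\kappa-\sqrt{2\kappa/\ln p}\Big).
\]
With $\kappa=1/10$ this tends to $4/5$, which proves the theorem with $c=\varepsilon/(2L)$. \qed

\end{document}
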